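# Balanced Activations and the Stable Rank for Bounding the Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable rank $S$ of an embedding matrix is used as a heuristic for the Lipschitz constant of a neural network and for the robustness of its explanations. We ask how large $S$ can be for one layer, and what a large value forces. Let the layer have $d-1$ inputs, and let $M$ be the smaller of its width and the number of data points. For tanh, we prove that the largest value of $S^2$, over all weights and datasets, is of order exactly $d^2\ln(1+M/d^2)$. For monotone activations vanishing at zero we prove a dichotomy: either $S^2$ is at most a polynomial in $d$ times $\ln(1+M)$, or it can be exponential in $d$. Finally, we show that a tanh layer with Lipschitz constant $L$ on a domain of diameter $\Delta$ satisfies $2+L\Delta\ge \exp(cS^2/d^2)$. The exponent is optimal up to a factor $d^{o(1)}$, and no such inequality holds for ReLU.

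## 1 Introduction

An explainability model should give similar explanations to nearby points. Guarantees of this kind are usually stated in terms of the Lipschitz constant of the network [1], [2], which is hard to compute [3]. Ramasinghe and Lucey [4] suggested reading it from the spectrum of the embedding matrix, whose columns are the outputs of a hidden layer on the data.

Simpson et al. [1] brought this idea to explainability. They use the stable rank $S(\mathbf X)=\|\mathbf X\|_F/\|\mathbf X\|_2$ of the embedding matrix $\mathbf X$, and argue that a large value signals a large Lipschitz constant and fragile explanations. One of their experiments compares activations on a problem with two inputs, and finds $S=1.68$ for ReLU and $S=1.15$ for tanh.

To interpret such numbers one needs to know which values are possible. The pre-activations of a layer with few inputs form a matrix of low rank. A non-linear activation can raise the rank to its maximum, so rank says nothing about $S$. This leads to our question: *how far can a given activation raise the stable rank, and at what cost in the Lipschitz constant?*

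We make three contributions.

1. We identify a condition on the activation, called *balance*, under which $S^2$ is polynomial in the number of inputs and logarithmic in the width and sample size. Among monotone activations vanishing at zero, balance is also necessary.
2. For tanh and similar activations, we determine the largest stable rank up to an absolute constant, for every input dimension, width and sample size.
3. We prove that the Lipschitz constant of a tanh layer is exponential in $S^2/d^2$, and construct layers which nearly attain this bound.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 proves the upper bound and the dichotomy. Section 5 proves the matching lower bound and compares common activations. Section 6 treats the Lipschitz constant and astuteness, and Section 7 discusses limitations and open problems.

### 1.1 Notation and Assumptions

A layer with $n\geq1$ inputs and $D$ neurons is a map $\phi(x)=\sigma(\mathbf Wx+b)$, where $\mathbf W\in\mathbb R^{D\times n}$ has rows $w_i$ and $\sigma$ acts entrywise. The data $x_1,\dots,x_N\in\mathbb R^n$ are arbitrary, with repetitions allowed. The pre-activation and embedding matrices are

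$$\mathbf A_{ij}=\langle w_i,x_j\rangle+b_i,\qquad \mathbf X=\sigma(\mathbf A).$$

Their rows are $a_i$ and $r_i$ respectively. We put $d=n+1$ and $M=\min(D,N)$, so that $\operatorname{rank}\mathbf A\le d$. Conversely, the singular value decomposition realises any matrix $\mathbf A$ of rank at most $n$ by a layer with

$$b=0,\qquad \|x_j\|\le1,\qquad \|\mathbf W\|_2=\|\mathbf A\|_2. \tag{1}$$

Unmarked vector norms are Euclidean, and $P_F$ is the orthogonal projection onto a subspace $F$. Following [1], the stable rank is not squared. We set $S(0)=0$, and always have $S(\mathbf X)^2\le M$.

## 2 Related Work

**The stable rank of embeddings:** The link with smoothness in [4] uses a related spectral ratio, and rests on special cases and experiments. In [1], the Lipschitz constant is bounded below by comparing squared-distance matrices before and after the layer. That bound involves other functions of $\mathbf X$ and does not yield an inequality in $S$ alone. Ji et al. [5] and Gordon et al. [6] apply a sine to low-rank matrices to increase their rank and stable rank. We study the limits of this effect for monotone activations.

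**Entrywise functions of low-rank matrices:** Forster [7] proved that if $\mathbf A$ has rank $d$ and no zero entry, then $\|\operatorname{sgn}\mathbf A\|_2\ge\sqrt{DN}/d$. In our notation this reads $S(\operatorname{sgn}\mathbf A)\le d$. The extensions to real entries in [8], [9] need a lower bound on the magnitude of all, or most, entries. An embedding matrix need not satisfy one. Theorem 4.2 makes no such assumption and contains Forster's theorem with the same constant.

Musco et al. [10] bound the total sensitivity of losses of polynomial growth on a $d$-dimensional subspace of $\mathbb R^N$. For at most quadratic growth they obtain $O(d\log N)$, and show that the logarithm is needed. In our setting this controls $\sum_j\max_i \mathbf X_{ij}^2/\|r_i\|^2$. That quantity equals one for every sign matrix, so it does not control the stable rank.

**Techniques:** Our change of coordinates belongs to the family of Forster's position [7], Lewis's position [11] and Maronna's scatter estimator [12]. Scale-dependent weights of this kind are used for sparsification in [13]. The block pattern of signs in Lemma 5.1 goes back to Kharaghani [14].

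## 3 Stable Rank Ceilings and Balanced Activations

**Definition 3.1 (Ceiling).** The ceiling $R_\sigma(n,M)$ is the supremum of $S(\mathbf X)^2$ over all layers with activation $\sigma$ and $n$ inputs, and all datasets, subject to $\min(D,N)\le M$.

**Definition 3.2 (Balance).** A *monotone activation* is a non-decreasing function $\sigma\not\equiv0$ which is continuous away from $0$ and has $\sigma(0)=0$. For $K,p\ge1$, it is *$(K,p)$-balanced* if

$$|\sigma(ct)|\ge K^{-1}|c|^p\,|\sigma(t)|\qquad\text{for all }t\in\mathbb R,\ c\in[-1,1].$$

It is *balanced* if this holds for some $K$ and $p$.

A monotone activation which is odd and concave on $[0,\infty)$ is $(1,1)$-balanced. The sign function is an example. If such an activation is also bounded and continuous, we call it *tanh-like*. This covers tanh, arctan, erf, softsign and hard tanh. ReLU is not balanced, as one sees by taking $c=-1$.

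**Definition 3.3 (Astuteness [2], [15]).** For independent $x,x'$ from the data distribution, the astuteness of a map $\psi$ is

$$A_{\rho,\lambda}(\psi)=\mathbb P\big(\|\psi(x)-\psi(x')\|\le\lambda\|x-x'\|\ \big|\ \|x-x'\|\le\rho\big).$$

If $A_{\rho,\lambda}(\psi)\ge1-\alpha$, then $\psi$ is *probabilistically $\lambda$-Lipschitz* at level $\alpha$.

Our upper bounds find small subspaces which capture part of every row. For any subspace $F\subseteq\mathbb R^N$,

$$\sum_i\|P_Fr_i\|^2=\|\mathbf XP_F\|_F^2\le \dim F\cdot\|\mathbf X\|_2^2. \tag{2}$$

The simplest choice is the row space $E$ of $\mathbf A$.

**Lemma 3.4.** *Let $0<\theta\le1$. If each $\mathbf X_{ij}$ lies between $\theta\mathbf A_{ij}$ and $\mathbf A_{ij}$, then $S(\mathbf X)^2\le d/\theta$.*

*Proof.* We have $\langle r_i,a_i\rangle\ge\|r_i\|^2$ and $\langle r_i,a_i\rangle\ge\theta\|a_i\|^2$. For $a_i\ne0$ this gives $\|P_Er_i\|^2\ge\langle r_i,a_i\rangle^2/\|a_i\|^2\ge\theta\|r_i\|^2$. Apply (2). ∎

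For tanh, $\theta$ tends to zero as the weights grow. A bound for all weights needs a better subspace.

## 4 Stable Rank Theoretical Guarantees

### 4.1 Balanced activations

**Lemma 4.1.** *Let $\sigma$ be $(K,p)$-balanced. Suppose $a_1,\dots,a_k$ lie in a subspace of $\mathbb R^N$ of dimension at most $m$, and $\|\sigma(a_i)\|\ge t>0$ for all $i$. Then there is a subspace $F$ with $\dim F\le m$ such that*

$$\|P_F\,\sigma(a_i)\|\ge\frac{t}{Km^{p/2}}\qquad\text{for all }i.$$

*Proof.* Replace $\sigma(s)$ by $\operatorname{sgn}(s)\min(|\sigma(s)|,\beta|s|)$. This is still $(K,p)$-balanced, and for large $\beta$ it leaves the vectors $\sigma(a_i)$ unchanged. We may therefore assume $|\sigma(s)|\le\beta|s|$.

For $s\ge0$ let $\eta(s)=\max(|\sigma(s)|,|\sigma(-s)|)$. Balance and monotonicity give

$$K^{-1}|c|^p\eta(s)\le|\sigma(cs)|\le\eta(s)\qquad(|c|\le1). \tag{3}$$

The function $\Phi(s)=\int_0^s\eta(\sqrt\tau)^2\,\mathrm d\tau/\tau$ is finite, non-negative and $C^1$ on $(0,\infty)$.

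Write $a_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^m$. Coordinates with $v_j=0$ vanish in every $\sigma(a_i)$, and we discard them. Fix $0<\kappa<t^2/m$, and take $\varepsilon>0$ with $\varepsilon\max_i\|u_i\|^2<\kappa$. On positive definite $m\times m$ matrices, consider

$$G(\mathbf Q)=\sum_j\Phi(v_j^T\mathbf Qv_j)+\varepsilon\operatorname{tr}\mathbf Q-\kappa\ln\det\mathbf Q .$$

The function $\varepsilon x-\kappa\ln x$ is bounded below and tends to infinity at both ends of $(0,\infty)$. Hence $G$ has a minimiser $\mathbf Q$. Put

$$y_j=\mathbf Q^{1/2}v_j,\qquad \hat y_j=y_j/\|y_j\|,\qquad \eta_j=\eta(\|y_j\|),\qquad z_i=\mathbf Q^{-1/2}u_i,$$

so that $a_{ij}=\langle z_i,y_j\rangle$. Multiplying $\nabla G(\mathbf Q)=0$ on both sides by $\mathbf Q^{1/2}$ gives

$$\sum_j\eta_j^2\,\hat y_j\hat y_j^T+\varepsilon\mathbf Q=\kappa\mathbf I. \tag{4}$$

Taking traces, $\sum_j\eta_j^2\le\kappa m<t^2$. If $\|z_i\|\le1$, then (3) would give $\|\sigma(a_i)\|^2\le\sum_j\eta_j^2<t^2$. Therefore $\|z_i\|>1$ for every $i$.

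Let

$$F=\{(\eta_j\langle z,\hat y_j\rangle)_j: z\in\mathbb R^m\}.$$

Fix $i$, put $c_j=\langle z_i,\hat y_j\rangle/\|z_i\|\in[-1,1]$, and let $g=(\eta_jc_j)_j\in F$. By (4),

$$\|g\|^2=\kappa-\varepsilon\|u_i\|^2/\|z_i\|^2\ge\kappa-\varepsilon\|u_i\|^2>0.$$

The number $a_{ij}=\|z_i\|c_j\|y_j\|$ has the sign of $c_j$ and magnitude at least $|c_j|\|y_j\|$. Monotonicity, (3) and Hölder's inequality now yield

$$\langle\sigma(a_i),g\rangle\ge\frac1K\sum_j\eta_j^2|c_j|^{p+1}\ge\frac{\|g\|^{p+1}}{K\big(\sum_j\eta_j^2\big)^{(p-1)/2}}\ge\frac{\|g\|^{p+1}}{Kt^{p-1}}.$$

Dividing by $\|g\|$, we obtain

$$\|P_F\sigma(a_i)\|\ge K^{-1}t^{1-p}(\kappa-\varepsilon\|u_i\|^2)^{p/2}.$$

The subspace $F$ does not depend on $i$. Let $\varepsilon\to0$ and $\kappa\to t^2/m$. Orthogonal projections of rank at most $m$ form a compact set, and any limit point of $P_F$ has the required property. ∎

**Theorem 4.2.** *Let $\sigma$ be $(K,p)$-balanced, let $\operatorname{rank}\mathbf A\le d$, and put $\Gamma=K^2d^{p+1}$. Order the rows of $\mathbf X=\sigma(\mathbf A)$ by decreasing norm. Then*

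$$\|r_k\|^2\le\frac\Gamma k\,\|\mathbf X\|_2^2\qquad(1\le k\le D). \tag{5}$$

*Consequently,*

$$S(\mathbf X)^2\le\sum_{k=1}^M\min\Big(1,\frac\Gamma k\Big)\le2\Gamma\ln\Big(1+\frac M\Gamma\Big). \tag{6}$$

*Proof.* If $r_k\ne0$, apply Lemma 4.1 to the first $k$ rows with $t=\|r_k\|$ and $m=d$. By (2), $kt^2/(K^2d^p)\le d\|\mathbf X\|_2^2$, which is (5).

Transposition preserves rank and stable rank, so for (6) we may assume $D=M$. Every row has norm at most $\|\mathbf X\|_2$, and with (5) this gives the first inequality.

The sum is at most $\int_0^M\min(1,\Gamma/s)\,\mathrm ds$. With $x=M/\Gamma$, the integral is $\Gamma x$ for $x\le1$ and $\Gamma(1+\ln x)$ for $x\ge1$. In both cases it is at most $2\Gamma\ln(1+x)$. ∎

If $K=p=1$ and all rows have equal norm, then (5) with $k=D$ gives $S(\mathbf X)\le d$. For the sign function this is Forster's theorem. More generally, a tanh layer can exceed this value substantially only when its mean square output is tiny.

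**Corollary 4.3.** *For a tanh layer, let $q=\|\mathbf X\|_F^2/(DN)>0$. Then $S(\mathbf X)^2\le2d^2\ln(2/q)$.*

*Proof.* Let $s=S(\mathbf X)^2/d^2$. Since $2\ln(2/q)>1$, we may assume $s>1$. Then $k_0=d^2\|\mathbf X\|_2^2/N=qD/s$ is less than $D$. By (5), $\|r_k\|^2\le N\min(1,k_0/k)$. Summing as above gives $s\le1+\ln(s/q)$. The claim follows from $\ln s\le s/2-1+\ln2$. ∎

### 4.2 Unbalanced activations

**Theorem 4.4.** *Let $\sigma$ be a monotone activation.*

1. *If $\sigma$ is $(K,p)$-balanced, then $R_\sigma(n,M)\le2K^2d^{p+1}\ln(1+M)$ for all $n$ and $M$.*
2. *If $\sigma$ is not balanced, then $R_\sigma(n,M)=M$ whenever $M\le\exp(n/100)$.*

*Proof.* The first part follows from (6). For the second, we begin by showing that $\sigma$ is balanced if, for some $C\ge2$,

$$|\sigma(2t)|\le C|\sigma(-t)|\qquad\text{for all }t\in\mathbb R. \tag{7}$$

Let $\eta(s)=\max(|\sigma(s)|,|\sigma(-s)|)$. By (7) and monotonicity, $\eta(2s)\le C\eta(s)$ and $\eta(s)\le C|\sigma(\pm s)|$. For $0<|c|\le1$ and $j=\lceil\log_2(1/|c|)\rceil$,

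$$|\sigma(t)|\le\eta(2^j|ct|)\le C^{j+1}|\sigma(ct)|\le C^2|c|^{-\log_2C}|\sigma(ct)|.$$

Thus (7) implies that $\sigma$ is $(C^2,\log_2C)$-balanced.

Now suppose $\sigma$ is not balanced. For each $C\ge2$ there is then a $t$ with $|\sigma(2t)|>C|\sigma(-t)|$. Draw $x_1,\dots,x_M$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For $i\ne j$, Hoeffding's inequality gives

$$\mathbb P(|\langle x_i,x_j\rangle|>1/5)\le2\exp(-n/50).$$

By a union bound, some outcome has $|\langle x_i,x_j\rangle|\le1/5$ for all $i\ne j$. Fix it, and take the layer with

$$\mathbf A_{ij}=\tfrac t2\big(5\langle x_i,x_j\rangle-1\big).$$

The diagonal entries equal $2t$, and the others lie between $0$ and $-t$. Hence $\mathbf X/\sigma(2t)$ is entrywise within $1/C$ of the identity. As $C\to\infty$, $S(\mathbf X)^2\to M$. ∎

**Example 4.5.** For several common activations, two inputs suffice for every $M$. Take distinct points $x_1,\dots,x_M$ on the unit circle and a number $c$ with $\max_{i\ne j}\langle x_i,x_j\rangle<c<1$. Put $\mathbf A_{ij}=\beta(\langle x_i,x_j\rangle-c)$.

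For ReLU, $\mathbf X$ is a positive multiple of the identity for every $\beta>0$. For ELU and the logistic function, $\mathbf X/\mathbf X_{11}$ tends to the identity as $\beta\to\infty$.

## 5 The Ceiling as a Means of Comparing Activation Functions

We now show that (6) is sharp for tanh-like activations. We first obtain the factor $d^2$ from saturated neurons, and then obtain the logarithm by repeating them at many scales. Recall that a Hadamard matrix of order $m$ has entries $\pm1$ and orthogonal rows. Its spectral norm is $\sqrt m$, and one exists whenever $m$ is a power of two.

### 5.1 A construction at one scale

**Lemma 5.1.** *Let $h\geq 1$ be a power of two. There is an $h^2\times h^2$ matrix $\mathbf B$ of rank at most $2h-1$, with entries of magnitude in $[1,2^{8h^2}]$, such that $\operatorname{sgn}\mathbf B$ is a Hadamard matrix.*

*Proof.* Let $\mathbf G$ be a Hadamard matrix of order $h$, with indices read modulo $h$. For $\mu,\nu,s,t\in\{0,\dots,h-1\}$, define

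$$\begin{aligned}\mathbf B_{(\mu,s),(\nu,t)}&=3\sum_{k=0}^{2h-2}\big(\mathbf G_{sk}4^{2k\mu-k^2}\big)\big(\mathbf G_{tk}4^{2k\nu}\big)\\&=3\cdot4^{(\mu+\nu)^2}\sum_{k=0}^{2h-2}\mathbf G_{sk}\mathbf G_{tk}\,4^{-(k-\mu-\nu)^2}.\end{aligned}$$

The first expression bounds the rank. In the last sum, the term $k=\mu+\nu$ has magnitude one, and the other terms have total magnitude less than $2\sum_{j\ge1}4^{-j}=2/3$. The entry therefore has sign $\mathbf G_{s,\mu+\nu}\mathbf G_{t,\mu+\nu}$. Its magnitude lies between $1$ and $5\cdot4^{(2h-2)^2}\le2^{8h^2}$.

Rows $(\mu,s)$ and $(\mu',s')$ of $\operatorname{sgn}\mathbf B$ have inner product

$$\sum_\nu\mathbf G_{s,\mu+\nu}\mathbf G_{s',\mu'+\nu}\sum_t\mathbf G_{t,\mu+\nu}\mathbf G_{t,\mu'+\nu}.$$

The inner sum vanishes unless $\mu=\mu'$. In that case it equals $h$, and the outer sum vanishes unless $s=s'$. ∎

### 5.2 A construction at many scales

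**Lemma 5.2.** *Let $\mathbf B$ be an $m\times m$ matrix with entries of magnitude in $[1,V]$, such that $\mathbf H=\operatorname{sgn}\mathbf B$ is Hadamard. For every integer $J\ge1$ and every $T\ge4mV$, there is a square matrix $\mathbf A$ of order $m(2^J-1)$ with*

$$\operatorname{rank}\mathbf A=\operatorname{rank}\mathbf B,\qquad 4\|\mathbf A\|_2\le T^{3J},\qquad S(\tanh\mathbf A)^2\ge\frac{mJ}{25}.$$

*For every tanh-like $\sigma$, these matrices also satisfy $\lim_{T\to\infty}S(\sigma(\mathbf A))^2\ge mJ/25$.*

*Proof.* For $1\le k,l\le J$, take $2^{J-k}$ block rows of level $k$ and $2^{l-1}$ block columns of level $l$. Where levels $k$ and $l$ meet, place the block $T^{2(k-l)+1}\mathbf B$. The result is the Kronecker product of a rank-one matrix with $\mathbf B$, so it has the stated rank. Its norm is at most its order times its largest entry in magnitude, so

$$4\|\mathbf A\|_2\le4m2^JVT^{2J-1}\le T^{3J}.$$

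Replacing $s$ equal rows by one copy multiplied by $\sqrt s$ preserves the non-zero singular values, and the same holds for columns. Hence $\tanh\mathbf A$ has the same stable rank as the $J\times J$ block matrix

$$\mathbf Y_{kl}=2^{-(k-l)/2}\,\mathbf Z_{k-l},\qquad\text{where }\mathbf Z_j=\tanh(T^{2j+1}\mathbf B).$$

For $j\ge0$, the entries of $\mathbf Z_j-\mathbf H$ have magnitude at most $1-\tanh T\le1/(4m)$. Thus $\|\mathbf Z_j\|_2\le\frac54\sqrt m$. For $j\ge1$, the inequality $|\tanh x|\le|x|$ gives

$$\|\mathbf Z_{-j}\|_2\le mVT^{1-2j}\le\tfrac14\,16^{1-j}.$$

Splitting $\mathbf Y$ into its block diagonals,

$$\|\mathbf Y\|_2\le\frac54\sqrt m\sum_{j\ge0}2^{-j/2}+\frac14\sum_{j\ge1}2^{j/2}16^{1-j}\le4.7\sqrt m.$$

The main block diagonal alone gives $\|\mathbf Y\|_F^2\ge Jm^2\tanh^24\ge0.99Jm^2$. Therefore $S(\mathbf Y)^2\ge mJ/25$.

For tanh-like $\sigma$, the blocks of $\sigma(\mathbf A)/\sigma(\infty)$ tend to $\mathbf H$ when $k\ge l$ and to zero otherwise. This limit does not depend on $\sigma$. The last claim follows because $S$ is continuous at non-zero matrices. ∎

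### 5.3 The ceiling of tanh-like activations

**Theorem 5.3.** *For every tanh-like activation $\sigma$ and all $n,M\ge1$,*

$$\frac{d^2}{800}\ln\Big(1+\frac M{d^2}\Big)\le R_\sigma(n,M)\le2d^2\ln\Big(1+\frac M{d^2}\Big).$$

*Proof.* The upper bound is (6) with $K=p=1$.

Let $h$ be the largest power of two with $2h\le d$ and $h^2\le M$. Put $m=h^2$ and $J=\lfloor\log_2(1+M/m)\rfloor\ge1$. Lemmas 5.1 and 5.2 give matrices of rank at most $n$ and order at most $M$. By (1), $R_\sigma(n,M)\ge mJ/25$.

By maximality of $h$, either $m>d^2/16$ or $m>M/4$. In the first case, use $J\ge\frac12\ln(1+M/d^2)$. In the second, $mJ/25\ge M/100$, and $M\ge d^2\ln(1+M/d^2)$. ∎

Table 1 collects the ceilings. The first row follows from Lemma 3.4 and the choice $\mathbf A=\mathbf I$. For a wide layer, the three families measure stable rank on very different scales.

**Table 1:** Ceilings of common activation functions.

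| Activation | $R_\sigma(n,M)$ | Growth in $M$ |
|---|---|---|
| Leaky ReLU with slope $0<\theta\le1$ | between $\min(n,M)$ and $d/\theta$ | bounded |
| tanh, arctan, erf, softsign, hard tanh | $\Theta\big(d^2\ln(1+M/d^2)\big)$ | logarithmic |
| ReLU, ELU, logistic, with $n\ge2$ | $M$ | linear |

## 6 What the Stable Rank Certifies about Robustness

### 6.1 An exponential lower bound on the Lipschitz constant

Letting $\beta\to0$ in Example 4.5 gives ReLU layers with maximal stable rank and arbitrarily small Lipschitz constant. We show that tanh behaves in the opposite way. The main step replaces the size of the matrix in (6) by the size of its entries.

**Lemma 6.1.** *Let $d\ge2$ and $B\ge1$. If $\operatorname{rank}\mathbf A\le d$ and $|\mathbf A_{ij}|\le B$ for all $i,j$, then*

$$S(\tanh\mathbf A)^2\le640\,d^2\log_2(2B).$$

*Proof.* On $[-B,B]$ we have $|x|/(2B)\le|\tanh x|\le|x|$. If $B\le d$, Lemma 3.4 gives $S^2\le2d^2$. Assume that $B>d$ and $\mathbf A\ne0$.

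We will group the rows by norm. There may be arbitrarily many groups, but each direction of the row space $E$ will matter for only $O(\log B)$ of them.

John's theorem [16] gives a norm $\|\cdot\|_*$ on $E$, induced by an inner product, with

$$\|a\|_\infty\le\|a\|_*\le\sqrt d\,\|a\|_\infty\qquad(a\in E).$$

Choose a basis $(e_l)$ of $E$ which is orthonormal for this inner product and orthogonal for the Euclidean one. Put

$$\delta=\frac1{8\sqrt d},\qquad Q=\frac{5B^2}\delta\le40B^3.$$

For $k\in\mathbb Z$, let $E_k$ be the span of those $e_l$ with $2^k/Q\le\|e_l\|\le2^{k+1}Q$. Each $e_l$ belongs to at most $2+2\log_2Q$ of these spaces. Hence

$$\sum_k\dim E_k\le d\,(2+2\log_2Q). \tag{8}$$

Let $a$ be a non-zero row of $\mathbf A$, and put $r=\tanh a$ and $t=\|r\|$. Then $\|a\|\le2Bt$ and $\|a\|_*\le B^2$. Call the row *captured* if $\|P_Er\|\ge\delta t$. Otherwise, assign it to the group $k$ for which $2^k\le t<2^{k+1}$.

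For a row in group $k$, write $a=a^-+a^0+a^+$. Here $a^0\in E_k$, while $a^-$ and $a^+$ use the shorter and the longer basis vectors respectively. By the choice of basis,

$$\|a^-\|\le\frac tQ\|a\|_*\le\frac{B^2t}Q,\qquad\|a^+\|_\infty\le\|a^+\|_*\le\frac{\|a^+\|}{tQ}.$$

The three parts are orthogonal, and $|x-\tanh x|\le x^2$ for all real $x$. Therefore

$$\begin{aligned}\|a^+\|^2&=\langle r,a^+\rangle+\langle a-r,a^+\rangle\\&\le\|P_Er\|\,\|a^+\|+\|a\|^2\|a^+\|_\infty\le\Big(\delta t+\frac{4B^2t}Q\Big)\|a^+\|.\end{aligned}$$

Since tanh is $1$-Lipschitz, it follows that

$$\|r-\tanh a^0\|\le\|a^-\|+\|a^+\|\le\delta t+\frac{5B^2t}Q=2\delta t. \tag{9}$$

In particular, $\|\tanh a^0\|\ge\frac34\,2^k$.

Apply Lemma 4.1 to the vectors $a^0$ of group $k$. It gives a subspace $F_k$, with $\dim F_k\le\dim E_k$, such that each of them satisfies

$$\|P_{F_k}\tanh a^0\|\ge\frac{3\cdot2^k}{4\sqrt d}\ge3\delta t.$$

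By (9), $\|P_{F_k}r\|\ge\delta t$ for every row in group $k$.

Finally, apply (2) to $E$ for the captured rows and to $F_k$ for each non-empty group. By (8) and $B\geq2$,

$$S(\tanh\mathbf A)^2\le\delta^{-2}\Big(d+\sum_k\dim E_k\Big)\le64d^2(3+2\log_2Q)\le640\,d^2\log_2(2B).\qquad∎$$

**Theorem 6.2.** *Let the data lie in a connected open set $U\subset\mathbb R^n$ of finite diameter $\Delta$. Let $\phi$ be a tanh layer of any width which is $L$-Lipschitz on $U$. Then*

$$2+L\Delta\ge\exp\Big(\frac{S(\mathbf X)^2}{2000\,d^2}\Big).$$

*It suffices that each neuron is $L$-Lipschitz on $U$.*

*Proof.* Consider first the neurons with $|\langle w_i,x\rangle+b_i|\ge1$ throughout $U$. Each has constant sign, since $U$ is connected. If $F$ is the line spanned by the all-ones vector, then

$$\|P_Fr_i\|^2\ge N\tanh^21\ge\|r_i\|^2/2.$$

By (2), these neurons contribute at most $2\|\mathbf X\|_2^2$ to $\|\mathbf X\|_F^2$.

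Any other neuron has pre-activation in $(-1,1)$ at some point of $U$. Its gradient there has norm at least $\|w_i\|/\cosh^21$, so $\|w_i\|\le3L$. Its pre-activations on the data are thus bounded in magnitude by $B=1+3L\Delta$. Apply Lemma 6.1 to these rows. A submatrix of $\mathbf X$ has spectral norm at most $\|\mathbf X\|_2$, so

$$S(\mathbf X)^2\le2+640\,d^2\log_2(2+6L\Delta)\le2000\,d^2\ln(2+L\Delta).$$

The last step uses $2+6x\le(2+x)^2$. ∎

The next theorem shows that, in this last inequality, neither the logarithm nor the exponent of $d$ can be improved.

**Theorem 6.3.** *There are numbers $\gamma_n=2^{O(\sqrt{\log d})}$ with the following property. For every $n\ge1$ and $\Lambda\ge2^{\gamma_n}$, some tanh layer with $n$ inputs, some dataset and some domain satisfy the hypotheses of Theorem 6.2 with*

$$L\Delta\le\Lambda\qquad\text{and}\qquad S(\mathbf X)^2\ge\frac{d^2}{\gamma_n}\log_2\Lambda.$$

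*Proof.* Let $j\ge0$ be the largest integer with $2^{j(j+1)}\le n$. Let $\mathbf B$ be the $j$-th Kronecker power of the matrix in Lemma 5.1 with $h=2^j$. For $j=0$ this means $\mathbf B=(1)$.

Then $\operatorname{rank}\mathbf B\le n$, and $\operatorname{sgn}\mathbf B$ is Hadamard of order $m=2^{2j^2}$. The entries have magnitude in $[1,V]$, where $V=2^{8j4^j}$. Maximality of $j$ gives $d\le2^{(j+1)(j+2)}$, so $m\ge d^2\,2^{-6j-4}$.

Put

$$T=4mV,\qquad\tau=\log_2T=2+2j^2+8j4^j,\qquad\gamma_n=150\,\tau\,2^{6j+4}.$$

Since $j\le\sqrt{\log_2n}$, the number $\gamma_n$ has the stated size. Apply Lemma 5.2 with $J=\lfloor\log_2\Lambda/(3\tau)\rfloor$. The assumption on $\Lambda$ gives $J\geq1$, and hence $J\ge\log_2\Lambda/(6\tau)$.

Realise the resulting matrix as in (1), and let $U$ be the open ball of radius two about the origin. The layer is $L$-Lipschitz with $L=\|\mathbf A\|_2$, so $L\Delta\le T^{3J}\le\Lambda$. Moreover, $S(\mathbf X)^2\ge mJ/25\ge d^2\log_2\Lambda/\gamma_n$. ∎

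Theorem 6.2 has no converse. Take a tanh layer whose pre-activations on the data are non-zero, and multiply its weights and biases by $\beta\to\infty$. The stable rank tends to $S(\operatorname{sgn}\mathbf A)\le d$. The Lipschitz constant diverges if any neuron changes sign in $U$.

### 6.2 Probabilistic Lipschitzness and astuteness

The heuristic in [1] goes one step further, from a large stable rank to low astuteness. This step needs assumptions on the data, even for tanh.

**Proposition 6.4.** *Let $s,\rho>0$ and $0<\alpha<1$. There are a tanh layer $\phi$ with two inputs and a dataset in the closed unit disc such that $S(\mathbf X)\ge s$ and, under the empirical distribution,*

$$A_{\rho,0}(\phi)\ge1-\alpha,\qquad A_{\rho,0}(\operatorname{IG})\ge1-\alpha.$$

*Here $\operatorname{IG}(x)=x\odot\int_0^1\nabla f(tx)\,\mathrm dt$ is Integrated Gradients [17] with base-point zero, and $f=g\circ\phi$ for any real-valued $C^1$ function $g$.*

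*Proof.* Lemma 5.2 with $\mathbf B=(1)$ and large $J$ gives a layer with one input, no bias and $S(\mathbf X)\ge s$, on $N$ points of $[-1,1]$. Add a second input with zero weights, and place the old points on the first axis. Add $N'$ points $(0,y)$ with $|y|\le\min(1,\rho/2)$.

The new columns of $\mathbf X$ are zero, so the stable rank is unchanged. IG also vanishes at the new points, because their first coordinate is zero and $\partial_2f=0$. Any two new points are within distance $\rho$. Both astuteness values are therefore at least $(N'/(N+N'))^2$, which exceeds $1-\alpha$ for large $N'$. ∎

## 7 Conclusions and Future Work

The meaning of the stable rank depends on the activation. Balance decides whether a monotone activation has a polynomial ceiling up to a logarithm, and for tanh-like activations the ceiling has order $d^2\ln(1+M/d^2)$. A tanh layer with $S$ far above $d$ must have an exponentially large Lipschitz constant. For a ReLU layer, even the maximal stable rank gives no lower bound on it.

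The results concern one layer and the uncentred embedding matrix used in [1]. They are informative when the width and the sample size are both large compared with $d^2$. The first two restrictions are needed. With tanh, Example 4.5 gives $\mathbf X\to2\mathbf I-\mathbf 1\mathbf 1^T$. Centring this matrix gives $S^2=M-1$, and a second tanh layer with identity weights and unit biases turns it into a multiple of $\mathbf I$.

We have not optimised the constants, and the factor $2^{O(\sqrt{\log d})}$ between Theorems 6.2 and 6.3 remains open. It would also be useful to find conditions on the data under which a large stable rank does force low astuteness.
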